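# The Price of One-Way Links for Generalized Nash Equilibrium Seeking With a Player-Separable Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers games with $m$ players and $q$ coupled inequality constraints. On undirected graphs, the edge-based algorithm of Li et al. is Fejér monotone in a metric that splits over the players, and one tuning serves all strongly monotone games with a given cocoercivity constant. We determine how much communication these guarantees require on a strongly connected directed graph. The results concern time-invariant one-hop schemes that evaluate one gradient per player at the current decisions and have no spurious fixed points. Weight each link by the length of the shortest directed cycle through it, and let $W$ be the weight of a minimum spanning tree. Transmitting $qW$ real numbers per iteration is sufficient, and $\Omega(qW/(\log m\log\log m))$ is necessary, even with nonlinear continuous updates and arbitrary finite memory. The value $qW$ is exactly optimal on undirected graphs, directed tori and directed rings. On a directed ring, every link must carry $q(m-1)$ numbers. The same bounds hold, with no assumption on a metric, for locally affine schemes that are stable under all constant link delays.

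## I. Introduction

A generalized Nash equilibrium (GNE) describes selfish players that share limited resources. Distributed algorithms seek it by exchanging multipliers and auxiliary variables over a network. Li et al. [1] proposed an edge-based algorithm, DPDP_GNE, which sends $2q$ numbers over each link, may start from any state, and needs no weight balancing. Its iteration is averaged in a block-diagonal metric with one block per player. This property carries the convergence analysis over to asynchronous updates.

Two improvements suggest themselves. Since weight balancing is not needed, one may hope to drop the assumption of [1] that the graph is undirected. One may also hope to shorten the messages. This paper quantifies both. The message size on a link can be halved on undirected graphs, whereas one-way links can force it to grow linearly with the number of players.

### A. Literature Review

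Operator splitting for GNE seeking was developed in [2], and asynchronous versions appear in [1], [3], [4]. These works use undirected graphs, and the asynchronous ones build on ARock [5]. A correction step that produces a block-diagonal metric is used in [6]. Scattering variables [7] give delay-independent distributed optimization over two-way links [8], and the same reflections underlie the primal-dual method of multipliers [9]. On directed graphs, equilibrium seeking methods typically use balanced weights or other information about the graph [10], [11].

Known lower bounds mostly concern other resources. Ryu [12] and Malitsky and Tam [13] showed that a frugal resolvent splitting of $m$ operators must store at least $m-1$ vectors in total, whatever the network. Tyurin [14] bounds the time complexity of decentralized optimization under bandwidth constraints. Closer to our question, [15] describes a trade-off between sending one vector per link, tolerating arbitrary initialization, and keeping the states bounded. In [16], trees minimize the payload per iteration of consensus ADMM. To our knowledge, no earlier result shows that a separable metric or delay independence forces the message on a single link to grow with $m$.

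Dimension bounds for messages go back to Mount and Reiter [17]. The classical argument pastes together two equilibria whose messages agree in *both* directions across a cut. Our starting point is that, under a separable metric, agreement in *one* direction suffices.

### B. Contribution Statements

All lower bounds concern the time-invariant one-hop schemes of Definition 1. The schemes have no spurious fixed points and use one tuning for a family of quadratic games whose curvature may be arbitrarily small.

(1) Suppose that deleting a set of links leaves $c$ strongly connected components. If a scheme is Fejér monotone in a fixed player-separable metric, then these links together carry at least $q(c-1)$ numbers (Theorem 2).

(2) The same inequality holds for locally affine schemes that are stable under all constant link delays. Such schemes also send at least $qg(m-1)$ numbers in total, where $g$ is the length of a shortest directed cycle (Theorem 3).

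(3) We give an algorithm that has both properties on every strongly connected graph and sends $qW$ numbers per iteration (Theorem 1). In either class, this is optimal within a factor $O(\log m\log\log m)$ on every graph (Theorem 4). It is exactly optimal on undirected graphs and directed tori (Corollary 1).

### C. Organization

Section II formulates the game and the classes of schemes. Section III presents the algorithm. Section IV proves its convergence and the lower bounds. Section V evaluates the bounds on specific networks, and Section VI concludes. The lemmas are proved in the appendices.

### D. Notations

For a closed convex set $C$, $N_C$ is its normal cone and $\operatorname{proj}_C$ its projection. The all-ones vector is $\mathbf 1$, and $\|U\|_Q^2=U^{\mathsf T}QU$. In a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, the link $(j,i)$ carries data from $j$ to $i$. The length of a shortest directed path from $j$ to $i$ is $\operatorname{dist}(j,i)$. For $\mathcal S\subseteq\mathcal E$, $c(\mathcal S)$ is the number of strongly connected components of $(\mathcal V,\mathcal E\setminus\mathcal S)$.

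## II. Game Formulation and Development

Each player $i\in\mathcal V=\{1,\dots,m\}$, where $m\ge2$, solves
$$
\min_{x_i\in\Omega_i} f_i(x_i,x_{-i})\quad\text{subject to}\quad \sum_{j}(A_jx_j-b_j)\le0,
$$
with $\Omega_i\subset\mathbb R^{n_i}$ and $A_i\in\mathbb R^{q\times n_i}$. Let $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_m)$. We seek the variational GNE $x^*$, which satisfies, for some multiplier $u^*$,
$$
0\in F_i(x^*)+N_{\Omega_i}(x_i^*)+A_i^{\mathsf T}u^*\ \ (i\in\mathcal V),\qquad \sum_i(A_ix_i^*-b_i)\in N_{\mathbb R^q_+}(u^*). \tag{1}
$$

**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex. Each $f_i$ is convex and differentiable in $x_i$. System (1) has a solution.

**Assumption 2.** On the whole space, $F$ is strongly monotone and $\beta$-cocoercive for a given $\beta>0$, i.e., $\langle F(x)-F(x'),x-x'\rangle\ge\beta\|F(x)-F(x')\|^2$.

**Assumption 3.** The graph $\mathcal G$ is strongly connected and has no self-loops. An undirected edge counts as two opposite links.

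**Remark 1.** Strong monotonicity makes $x^*$ unique. A $\mu$-strongly monotone and $L_F$-Lipschitz pseudogradient satisfies Assumption 2 if $\mu/L_F^2\ge\beta$. The step-size conditions in [1, Assumption 5] involve the costs only through this ratio, so one tuning of DPDP_GNE covers all such games.

### A. Test Games

The lower bounds use only the following resource allocation games:
$$
\Omega_i=[-1,1]^q,\quad A_i=I,\quad b_i=0,\quad f_i=\tfrac{r_i}{2}\|x_i-a_i\|^2-\mathbf 1^{\mathsf T}x_i, \tag{2}
$$
where $a_i\in\mathbb R^q$ and $0<r_i\le1/\beta$. They satisfy Assumptions 1 and 2. A test game is *uniform* if all $r_i$ equal one number $\mu$. Then $L_F=\mu$ and $\mu/L_F^2\ge\beta$.

Let $\mathcal A=\{a\in[-1,1]^{mq}:\sum_ia_i=0\}$. Since $F(a)=-\mathbf 1$, we have $x^*=a$ exactly when $a$ maximizes $\mathbf 1^{\mathsf T}x$ over the feasible set. Hence
$$
x^*=a\iff a\in\mathcal A. \tag{3}
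$$
For fixed $r$ and all $a$ near $0$, system (1) gives
$$
x_i^*=a_i-\frac{r_i^{-1}}{\sum_jr_j^{-1}}\sum_ja_j. \tag{4}
$$

### B. Distributed Schemes

**Definition 1.** In a *scheme*, player $i$ has a finite-dimensional state $U_i$ and the decision $x_i=P_iU_i$, where $P_i$ is a matrix. Each link $e=(j,i)$ carries a message $\varphi_e(U_j)\in\mathbb R^{d_e}$, where $d_e\ge0$. The update is
$$
U_i^{k+1}=\Psi_i\big(U_i^k,\ (\varphi_e(U_j^k))_{e=(j,i)\in\mathcal E},\ F_i(x^k)\big), \tag{5}
$$
with continuous maps $\varphi_e$ and $\Psi_i$. The scheme may depend on $\mathcal G$, on $\beta$ and on the constraint data of all players, but not on the costs.

We write $x=PU$, $U^{k+1}=T_FU^k$ and $d(\mathcal S)=\sum_{e\in\mathcal S}d_e$. The *load* of the scheme is $d(\mathcal E)$. As in [1], players observe the decisions on which their gradients depend. These observations are not counted in the load, and the test games need none.

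**Definition 2.** A scheme is *exact* on a family of games if, for each game, $T_F$ has a fixed point and every fixed point $U^*$ satisfies $PU^*=x^*$. It is *separable* on the family if it is exact and there is one positive definite $Q=\operatorname{blkdiag}\{Q_1,\dots,Q_m\}$, with one block per player, such that
$$
\|T_FU-U^*\|_Q\le\|U-U^*\|_Q \tag{6}
$$
for every game in the family, every state $U$ and every fixed point $U^*$.

**Definition 3.** A scheme that is exact on all test games is *locally affine* if there is a state $U^\circ$ with the following properties:

(i) $U^\circ$ is a fixed point when $a=0$, and for each $r$ there are fixed points that tend to $U^\circ$ as $a\to0$.

(ii) All $\varphi_e$ and $\Psi_i$ are affine near the arguments that they take at $U^\circ$ when $a=0$.

It is also *delay-independent* if the following holds:

(iii) For $a=0$, every $r$ and all integers $h_e\ge0$, the state $U^\circ$ is Lyapunov stable when $\varphi_e(U_j^k)$ in (5) is replaced by $\varphi_e(U_j^{k-h_e})$.

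**Remark 2.** A scheme whose state converges from every initial point, with $x^k\to x^*$, is exact. By [1, Lemma 4], DPDP_GNE is separable on the uniform test games, with $Q=T_S$ and $d_e=2q$. Condition (ii) is natural for projected methods. When $a=0$ we have $x^*=0$ and $u^*=\mathbf 1$, which are interior points of the sets onto which such methods project.

### C. Roundtrip Tree Weight

For $e=(i,j)$, let $\ell(e)=1+\operatorname{dist}(j,i)$ be the length of a shortest directed cycle through $e$. Put $g=\min_e\ell(e)$ and
$$
W=\min_{\mathcal T}\sum_{e\in\mathcal T}\ell(e), \tag{7}
$$
where $\mathcal T$ ranges over the sets of links that form a spanning tree when directions are ignored.

## III. Distributed Algorithms for Seeking GNE

### A. Synchronous Algorithm

Fix a tree $\mathcal T$ attaining (7), and let $\mathcal N_i$ be the set of tree neighbors of $i$. For $e=(i,j)\in\mathcal T$, the *route* from $i$ to $j$ is $e$ itself. The route from $j$ to $i$ is a shortest directed path. The tree and the routes are computed once, in advance.

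On a route $i=v_1,v_2,\dots,v_{L+1}=j$, player $v_l$ keeps a register $y_{ij,l}\in\mathbb R^q$ and sends it to $v_{l+1}$, for $1\le l\le L$. The last register, which $j$ receives, is denoted by $z_{ij}=y_{ij,L}$. The state of player $i$ consists of $x_i$, a multiplier $u_i\in\mathbb R^q$ and its registers. There are $W$ registers in all, so the load is $qW$.

---

**Algorithm 1.** Choose $\eta\in(0,1)$, step-sizes $\sigma_i,\tau_i>0$ and any initial state. Repeat the following phases.

1. *Prediction phase:*
$$
\bar u_i=\operatorname{proj}_{\mathbb R^q_+}\frac{u_i+\sigma_i\big(A_ix_i-b_i+\sum_{j\in\mathcal N_i}z_{ji}\big)}{1+\sigma_i|\mathcal N_i|}.
$$
2. *Update phase:* compute $U^+=\Theta U$ by
$$
\begin{aligned}
x_i^+&=\operatorname{proj}_{\Omega_i}\big(x_i-\tau_i(F_i(x)+A_i^{\mathsf T}\bar u_i)\big),& u_i^+&=\bar u_i+\sigma_iA_i(x_i^+-x_i),\\
y_{ij,1}^+&=2\bar u_i-z_{ji},& y_{ij,l}^+&=y_{ij,l-1}\quad(l\ge2),
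\end{aligned}
$$
and set $U\leftarrow(1-\eta)U+\eta U^+$.
3. *Transmission phase:* send each register over its link.

---

**Remark 3.** The correction in $u_i^+$ is taken from [1], [6], and the reflection in $y^+_{ij,1}$ from [7]–[9]. The role of Algorithm 1 is to show that the lower bounds are nearly attained.

### B. Asynchronous Algorithm

We consider two models. Under *constant link delays*, a register $y$ is received $h(y)$ steps late, while gradients are evaluated at the current decisions. Each register enters $\Theta$ only through its receiver. Therefore
$$
U^{k+1}=(1-\eta)U^k+\eta\,\Theta\hat U^k, \tag{8}
$$
where $\hat U^k$ is $U^k$ with each $y^k$ replaced by $y^{k-h(y)}$.

Under *random activation*, as in [1], [5], only one player $i_k$ changes its state:
$$
U_{i_k}^{k+1}=U_{i_k}^k-\frac{\eta}{mp_{i_k}}\big(\hat U^k-\Theta\hat U^k\big)_{i_k}. \tag{9}
$$
Here $\hat U^k=U^k+\sum_{l\in J(k)}(U^l-U^{l+1})$ with $J(k)\subseteq\{k-\varepsilon,\dots,k-1\}$. The index $i_k$ equals $i$ with probability $p_i>0$, independently of the past and of $\hat U^k$.

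## IV. Convergence Results and Lower Bounds

### A. Convergence of Algorithm 1

**Assumption 4.** Each player chooses $\tau_i^{-1}\ge(2\beta)^{-1}+\sigma_i\|A_i\|^2$.

Define the player-separable norm
$$
\|U\|_Q^2=\sum_i\big(\tau_i^{-1}\|x_i\|^2+\sigma_i^{-1}\|u_i\|^2\big)+\tfrac12\sum_y\|y\|^2.
$$

**Lemma 1.** Let Assumptions 1–4 hold. Then $\Theta$ is nonexpansive in $\|\cdot\|_Q$ and has a fixed point, and every fixed point has $x=x^*$. On the test games, Algorithm 1 is locally affine.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumptions 1–4 hold.

(i) Algorithm 1 has load $qW$ and is separable on all games that satisfy Assumptions 1 and 2 with the given constraints.

(ii) For all constant link delays and all initial histories, (8) converges to a fixed point of $\Theta$, and every fixed point is Lyapunov stable. In particular, Algorithm 1 is delay-independent. Without delays, $\|U^{k+1}-U^k\|_Q^2=o(1/k)$.

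(iii) If $0<\eta<mp_{\min}/(1+2\varepsilon\sqrt{p_{\min}})$, then (9) converges almost surely to a fixed point of $\Theta$.

*Proof.* Part (i) follows from Lemma 1. For (ii), take a fixed point $U^*$ and put
$$
\mathcal L_k=\|U^k-U^*\|_Q^2+\frac\eta2\sum_y\sum_{l=1}^{h(y)}\|y^{k-l}-y^*\|^2.
$$
By (8) and Lemma 1,
$$
\|U^{k+1}-U^*\|_Q^2\le(1-\eta)\|U^k-U^*\|_Q^2+\eta\|\hat U^k-U^*\|_Q^2-\tfrac{1-\eta}{\eta}\|U^{k+1}-U^k\|_Q^2.
$$
This says that $\mathcal L_{k+1}\le\mathcal L_k-\frac{1-\eta}{\eta}\|U^{k+1}-U^k\|_Q^2$. Stability and boundedness follow, and the increments are square-summable. Hence $\hat U^k-U^k\to0$, and every cluster point is fixed. Taking a cluster point as $U^*$ gives $\mathcal L_k\to0$. Without delays the norms of the increments are also nonincreasing, which gives the rate.

For (iii), the convergence theorem of ARock [5] states that (9) converges almost surely to a fixed point under the given bound on $\eta$, provided that $\Theta$ has a fixed point and is nonexpansive on an orthogonal sum of $m$ finite-dimensional Hilbert spaces. Lemma 1 verifies this. ∎

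### B. Lower Bound for Separable Schemes

Let $T_0$ be the map (5) with every gradient replaced by $-\mathbf 1$, and let $Z$ be its set of fixed points.

**Lemma 2.** Let a scheme be separable on the uniform test games.

(i) The set $Z$ is convex, and $PZ=\mathcal A$.

(ii) Let $X\subseteq\mathcal V$. If $U,U'\in Z$ produce the same messages on all links entering $X$, then $\sum_{i\in X}x_i=\sum_{i\in X}x_i'$.

*Proof.* See Appendix B. ∎

Part (ii) assumes nothing about the links leaving $X$. One set of links can therefore serve many nested cuts at once.

**Theorem 2.** Every scheme that is separable on the uniform test games satisfies
$$
d(\mathcal S)\ge q\,(c(\mathcal S)-1)\qquad\text{for all }\mathcal S\subseteq\mathcal E. \tag{10}
$$

*Proof.* Let $c=c(\mathcal S)\ge2$. Order the components $K_1,\dots,K_c$ so that no link outside $\mathcal S$ goes from a later component to an earlier one. Then every link entering $X_t=K_1\cup\dots\cup K_t$ belongs to $\mathcal S$. Define the linear map
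$$
\Sigma U=\Big(\sum_{i\in X_t}x_i\Big)_{t=1}^{c-1}\in\mathbb R^{q(c-1)}.
$$
Since $PZ=\mathcal A$, the set $\Sigma Z$ contains a full-dimensional simplex. Choose preimages of its vertices in $Z$. Their convex hull is a simplex of dimension $q(c-1)$. It lies in $Z$, and $\Sigma$ is injective on it.

By Lemma 2(ii), the messages on $\mathcal S$ determine $\Sigma U$ for $U\in Z$. They thus define a continuous injection of this simplex into $\mathbb R^{d(\mathcal S)}$. Invariance of domain gives (10). ∎

### C. Lower Bound for Delay-Independent Schemes

Consider a locally affine scheme and a set $\mathcal S\subseteq\mathcal E$. Put $V=U-U^\circ$ and $\mathbf r=\operatorname{blkdiag}\{r_iI_q\}$. For small $V$ and $a$, the undelayed iteration on a test game is
$$
V^{k+1}=(J_0+GC)V^k+B\mathbf r(PV^k-a). \tag{11}
$$
Here $CV\in\mathbb R^{d(\mathcal S)}$ lists the deviations of the messages on $\mathcal S$, and $G$ describes their effect on the receivers. The matrix $J_0$ contains the local terms and the links outside $\mathcal S$. The matrices $B$ and $P$ are block diagonal. Define
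$$
M(\lambda,r)=C(\lambda I-J_0-B\mathbf rP)^{-1}G.
$$

The next lemma is a discrete-time form of the classical frequency-sweeping condition [18].

**Lemma 3.** Let the scheme be locally affine and delay-independent. For $|\lambda|>1$ and $r\in(0,1/\beta]^m$, the matrix $\lambda I-J_0-B\mathbf rP$ is invertible and $M(\lambda,r)$ has spectral radius at most one.

*Proof.* See Appendix C. ∎

**Lemma 4.** Under the same hypotheses, there is a sequence of such pairs $(\lambda,r)$ along which the eigenvalues of $M(\lambda,r)$ converge to points $\omega_1,\dots,\omega_{d(\mathcal S)}$ of the closed unit disc, at least $q(c(\mathcal S)-1)$ of which equal $1$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Let Assumption 3 hold. Every locally affine, delay-independent scheme satisfies (10) and
$$
d(\mathcal E)\ge qg(m-1). \tag{12}
$$

*Proof.* Inequality (10) is immediate from Lemma 4. For (12), take $\mathcal S=\mathcal E$, so that $c(\mathcal S)=m$ and $J_0$ is block diagonal. The block $(e',e)$ of $M$ vanishes unless $e'$ starts where $e$ ends. Hence $\operatorname{tr}M^j=0$ for $1\le j<g$, and in the limit $\sum_l\omega_l^j=0$.

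The harmonic function
$$
\Phi(z)=1+2\operatorname{Re}\sum_{j=1}^{g-1}(1-j/g)z^j
$$
equals the Fejér kernel $g^{-1}|1+z+\dots+z^{g-1}|^2$ on the unit circle. It is therefore nonnegative on the disc, and $\Phi(1)=g$. Thus $d(\mathcal E)=\sum_l\Phi(\omega_l)\ge gq(m-1)$. ∎

### D. General Graphs

Let $\Lambda_m=16\ln(2m)\ln\log_2(4m)$. The proof of the next lemma adapts the region-growing recursion of Seymour [19] and Even et al. [20].

**Lemma 5.** Let Assumption 3 hold. If nonnegative numbers $d_e$ satisfy (10), then $d(\mathcal E)\ge qW/\Lambda_m$.

*Proof.* See Appendix E. ∎

Let $D_{\rm sep}$ be the least load of a scheme that is separable on the uniform test games. Let $D_{\rm del}$ be the least load of a locally affine, delay-independent scheme.

**Theorem 4.** For every graph satisfying Assumption 3,
$$
\frac{qW}{\Lambda_m}\le D_{\rm sep}\le qW,\qquad \frac{qW}{\Lambda_m}\le D_{\rm del}\le qW.
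$$

*Proof.* Theorem 1 gives the upper bounds. Theorems 2 and 3, together with Lemma 5, give the lower bounds. ∎

### E. Discussions

*1) Source of the cost:* Exactness alone needs a load of at most $2q(m-1)$ on any strongly connected graph. To see this, consider the centralized iteration
$$
x_i'=\operatorname{proj}_{\Omega_i}\big(x_i-\tau(F_i(x)+A_i^{\mathsf T}u)\big),\qquad u'=\operatorname{proj}_{\mathbb R^q_+}\Big(u+\sigma\sum_i\big(A_i(2x_i'-x_i)-b_i\big)\Big).
$$
It converges for small $\tau,\sigma$ that depend only on $\beta$ and the $A_i$ [21]. Accumulate the sum along an in-tree and return $u'$ along an out-tree. Use local shift registers to align the partial sums and to make each cycle last exactly $3m$ steps. After a finite transient, this scheme runs $3m$ interleaved copies of the iteration, so it is exact. The additional load in Theorem 4 is thus caused by separability or by delay independence.

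*2) Local data:* On a directed ring, the proof of Theorem 2 shows that the message on any one link determines the whole profile $x$ on $Z$. In the uniform test games with $a\in\mathcal A$, every player of a separable scheme can therefore recover all equilibrium decisions from what it receives. This limits the privacy benefit that [1] associates with edge-based data.

*3) Scope:* The bounds count real numbers per iteration. They do not bound the total communication needed for a given accuracy. They also do not cover methods that need a special initialization, use time-varying steps or discontinuous logic, or are tuned to a known positive lower bound on the curvature.

## V. Performance Evaluation

On several standard networks, the least load can be computed exactly. The directed torus has vertex set $\mathbb Z_L^n$, with $L\ge2$, and a link from each vertex to each vertex obtained by adding $1$ to one coordinate.

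**Corollary 1.** On the following graphs, $D_{\rm sep}=D_{\rm del}=qW$.

| Graph | Least load |
|---|---|
| Connected undirected graph | $2q(m-1)$ |
| Directed torus, $m=L^n$ | $q\,m^{1/n}(m-1)$ |
| Directed ring | $qm(m-1)$ |

On the directed ring, every scheme in either class has $d_e\ge q(m-1)$ for every link. Moreover, $D_{\rm del}=qW=qg(m-1)$ whenever the union of the shortest directed cycles connects all players.

*Proof.* On an undirected graph, $W=2(m-1)$. The sets $\{(i,j)\in\mathcal E:i<j\}$ and $\{(i,j)\in\mathcal E:i>j\}$ are disjoint, and deleting either leaves no directed cycle. Apply (10) to both.

On the torus, let $\mathcal S_t$ contain the links leaving the vertices whose coordinates sum to $t$ modulo $L$. These $L$ sets are disjoint, and each meets every directed cycle. Hence $d(\mathcal S_t)\ge q(m-1)$ for each $t$. Every link has $\ell(e)=L$, so $W=L(m-1)$. The ring is the case $n=1$, where each $\mathcal S_t$ is a single link.

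Under the last hypothesis, there is a spanning tree of links with $\ell(e)=g$, and (12) applies. ∎

For illustration, take $m=10$ and $q=4$, the dimensions of the Cournot example in [1]. On a two-way ring, DPDP_GNE has load $160$, and the least load in either class is $72$. On a one-way ring, the least load is $360$.

## VI. Conclusion

The convergence guarantees of edge-based GNE seeking extend to every strongly connected graph, but the messages must grow with the lengths of the directed cycles. For separable schemes, and for locally affine delay-independent schemes, the least load is $qW$ up to a factor $O(\log m\log\log m)$. It is exactly $qW$ on undirected graphs and directed tori.

We have not determined whether the logarithmic factor is necessary. Algorithm 1 only routes its registers, and coding is now known to beat routing in a related problem on undirected networks [22].

## Appendices

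### A. Proof of Lemma 1

Put $w_{ij}=\bar u_i-z_{ji}$. Then $z_{ji}=\bar u_i-w_{ij}$ and $y^+_{ij,1}=\bar u_i+w_{ij}$. The two projections are equivalent to
$$
\begin{aligned}
\sigma_i^{-1}(u_i-\bar u_i)+A_ix_i-b_i-\textstyle\sum_{j\in\mathcal N_i}w_{ij}&\in N_{\mathbb R^q_+}(\bar u_i),\\
\tau_i^{-1}(x_i-x_i^+)-F_i(x)-A_i^{\mathsf T}\bar u_i&\in N_{\Omega_i}(x_i^+).
\end{aligned}\tag{13}
$$

*Fixed points.* At a fixed point, $\bar u_i=u_i$ and the registers on each route agree. Thus $2u_i=z_{ij}+z_{ji}=2u_j$ for tree neighbors, and $w_{ij}=-w_{ji}$. Summing the first inclusion in (13) over $i$ and using the second gives (1).

Conversely, take a solution of (1) and put $v=\sum_i(A_ix_i^*-b_i)$. On a tree there is a unique antisymmetric $w$ with $\sum_jw_{ij}=A_ix_i^*-b_i-v/m$ for all $i$. Setting $x=x^*$, $u_i=u^*$ and $y_{ij,l}=u^*+w_{ij}$ gives a fixed point.

For a test game, this fixed point is continuous in $a$ near $0$. At $a=0$, the arguments of the two projections are the interior points $\mathbf 1$ and $0$. Hence the scheme is locally affine.

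*Nonexpansiveness.* Let $\delta$ denote the difference between the values of a quantity at two states, and put $\xi=\delta x^+-\delta x$. Monotonicity of the normal cones in (13), together with the formula for $u_i^+$, gives
$$
\begin{aligned}
\tau_i^{-1}\big(\|\delta x_i^+\|^2-\|\delta x_i\|^2\big)&\le-\tau_i^{-1}\|\xi_i\|^2-2\langle\delta F_i+A_i^{\mathsf T}\delta\bar u_i,\delta x_i^+\rangle,\\
\sigma_i^{-1}\big(\|\delta u_i^+\|^2-\|\delta u_i\|^2\big)&\le2\big\langle\delta\bar u_i,A_i\delta x_i^+-\textstyle\sum_j\delta w_{ij}\big\rangle+\sigma_i\|A_i\xi_i\|^2.
\end{aligned}
$$
Also, $\frac12\big(\|\delta y^+_{ij,1}\|^2-\|\delta z_{ji}\|^2\big)=2\langle\delta\bar u_i,\delta w_{ij}\rangle$, and the other registers are only shifted. When these relations are added, all terms containing $\delta\bar u_i$ cancel. Cocoercivity gives
$$
-2\langle\delta F,\delta x^+\rangle\le-2\beta\|\delta F\|^2-2\langle\delta F,\xi\rangle\le\|\xi\|^2/(2\beta).
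$$
Therefore
$$
\|\delta U^+\|_Q^2-\|\delta U\|_Q^2\le-\sum_i\big(\tau_i^{-1}-(2\beta)^{-1}-\sigma_i\|A_i\|^2\big)\|\xi_i\|^2\le0.\qquad∎
$$

### B. Proof of Lemma 2

Let $T_{\mu,a}$ be the iteration for the uniform test game with parameters $\mu$ and $a$. If $PU=a$, then $T_{\mu,a}U=T_0U$.

(i) Let $U^*\in Z$ and $a=PU^*$. Then $U^*$ is fixed by $T_{\mu,a}$ for every $\mu\in(0,1/\beta]$. Exactness and (3) give $a\in\mathcal A$. Conversely, for $a\in\mathcal A$, any fixed point of $T_{\mu,a}$ has decision $a$ and so lies in $Z$. Thus $PZ=\mathcal A$.

For $U^*\in Z$, apply (6) to $T_{\mu,PU^*}$ and let $\mu\to0$. Continuity of the $\Psi_i$ yields
$$
\|T_0U-U^*\|_Q\le\|U-U^*\|_Q\qquad\text{for all }U. \tag{14}
$$
If $U$ lies between two points of $Z$, then (14) places $T_0U$ in two balls that meet only at $U$. Hence $Z$ is convex.

(ii) Let $\hat U$ equal $U'$ on $X$ and $U$ outside $X$. Each player in $X$ has the same state and receives the same messages under $\hat U$ as under $U'$. Thus $(T_0\hat U)_i=U_i'$ for $i\in X$. Inequality (14), centered at $U$, becomes
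$$
\sum_{i\in X}\|U_i'-U_i\|_{Q_i}^2+\sum_{i\notin X}\|(T_0\hat U)_i-U_i\|_{Q_i}^2\le\sum_{i\in X}\|U_i'-U_i\|_{Q_i}^2.
$$
The second sum must vanish, so $\hat U\in Z$. By (i), the decisions of $\hat U$ sum to zero, and so do those of $U$. Subtracting proves the claim. ∎

### C. Proof of Lemma 3

Fix $r$ and put $\chi(\lambda,z)=\det(\lambda I-J_0-B\mathbf rP-zGC)$. Give the links in $\mathcal S$ the delay $h$ and the other links no delay. Stability excludes exponentially growing solutions, so $\chi(\lambda,\lambda^{-h})\ne0$ for $|\lambda|>1$. Letting $h\to\infty$, Hurwitz's theorem gives $\chi(\lambda,0)\ne0$ for $|\lambda|>1$.

Next take $|\lambda_1|=1$ with $\chi(\lambda_1,0)\ne0$. Let $h\to\infty$ along a sequence with $\lambda_1^h\to1$. The functions $\zeta\mapsto\chi(\lambda_1e^{\zeta/h},\lambda_1^{-h}e^{-\zeta})$ have no zeros in $\operatorname{Re}\zeta>0$. They converge locally uniformly to $\chi(\lambda_1,e^{-\zeta})$, which is not identically zero. By Hurwitz's theorem,
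$$
\chi(\lambda_1,z)=\chi(\lambda_1,0)\det\big(I-zM(\lambda_1,r)\big)\ne0\qquad(|z|<1).
$$
So $M(\lambda_1,r)$ has spectral radius at most one.

For each $j\ge1$, the rational function $\operatorname{tr}M(\lambda,r)^j$ is therefore bounded by $d(\mathcal S)$ on the unit circle outside a finite set. It has no poles in $|\lambda|\ge1$ and vanishes at infinity. By the maximum principle, the same bound holds for $|\lambda|>1$. A matrix whose powers have bounded traces has spectral radius at most one. ∎

### D. Proof of Lemma 4

Write $d=d(\mathcal S)$ and $c=c(\mathcal S)$. Give all players in a component $K$ the same curvature $r_i=\rho_K$, where $\rho\in\mathcal R=(0,1/\beta]^c$. Put
$$
R=I-J_0-GC,\qquad R_\rho=R-B\mathbf rP,\qquad p(s,t,\rho)=\det(R_\rho+sI+tGC).
$$
By Lemma 3, for $|1+s|>1$ and $\rho\in\mathcal R$ we have $p(s,1,\rho)\neq0$ and
$$
p(s,t,\rho)=p(s,1,\rho)\prod_{l=1}^d(1-\omega_l+t\omega_l),\qquad|\omega_l|\le1, \tag{15}
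$$
where the $\omega_l$ are the eigenvalues of $M(1+s,r)$. In particular,
$$
p(s,t,\rho)\ne0\quad\text{if }|1+s|>1\text{ and }|1-t|<1. \tag{16}
$$
We compare the orders of vanishing of $p$ for the intact network ($t=0$) and the cut network ($t=1$).

*Step 1: the intact network.* By (11), the fixed points near $U^\circ$ are the small solutions of $R_\rho V=-B\mathbf ra$. By Definition 3(i), exactness and scaling, this equation is solvable for every $a$, and $PV$ is given by (4) for every solution. Taking $a=0$ shows that $\ker R_\rho\subseteq\ker P$. Solvability shows that $\operatorname{ran}B\subseteq\operatorname{ran}R_\rho$. Hence the spaces
$$
\mathcal H_0=\ker R_\rho=\ker R\cap\ker P,\qquad \mathcal H_1=\operatorname{ran}R_\rho=\operatorname{ran}R+\operatorname{ran}B
$$
do not depend on $\rho\in\mathcal R$. Stability without delays makes the eigenvalue $0$ of $R_\rho$, if present, semisimple. The state space is therefore $\mathcal H_0\oplus\mathcal H_1$. Let $\nu=\dim\mathcal H_0$.

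If $\sum_ia_i=0$, a solution satisfies $PV=a$ and thus $RV=0$. Consequently,
$$
\dim\ker R\ge\nu+q(m-1). \tag{17}
$$
Let $\pi(\rho)=\det(R_\rho|_{\mathcal H_1})$, and let $E$ be the $(\mathcal H_0,\mathcal H_0)$ block of $GC$. A Schur complement gives
$$
p(s,t,\rho)=\pi(\rho)\det(sI_\nu+tE)+\text{terms of degree}>\nu\text{ in }(s,t). \tag{18}
$$

To compute $\pi$, let $\tilde R$ be $R_\rho|_{\mathcal H_1}$ for $\mathbf r=I/\beta$. Let $\Pi$ be the orthogonal projector onto $\{x:\sum_ix_i=0\}$. Formula (4) gives $P\tilde R^{-1}B=-\beta\Pi$. By the matrix determinant lemma, $\pi(\rho)=\det\tilde R\cdot\det(I-\Pi+\beta\mathbf r\Pi)$. The last factor is the determinant of the compression of $\beta\mathbf r$ to $\operatorname{ran}\Pi$. Hence, for a constant $\pi_0\ne0$,
$$
\pi(\rho)=\pi_0\Big(\prod_ir_i\cdot\sum_ir_i^{-1}\Big)^q. \tag{19}
$$

*Step 2: removing neutral modes.* Let $s^\kappa$ be the largest power of $s$ that divides the polynomial $p(s,t,\rho)$, and put $\hat p=p/s^\kappa$. By (18), $\kappa\le\nu$. We claim that the coefficient $e_0$ of $s^\kappa t^{\nu-\kappa}$ in $\det(sI_\nu+tE)$ is nonzero.

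Suppose that $e_0=0$. Choose $\rho\in\mathcal R$ with $\hat p(0,\cdot,\rho)\not\equiv0$. The lowest homogeneous part of $\hat p(\cdot,\cdot,\rho)$ is divisible by $s$, although the polynomial itself is not. Its zero set thus has a branch at the origin that is tangent to the line $s=0$ but not contained in it. This branch has a Puiseux expansion $s=\gamma t^\alpha(1+o(1))$ with $\gamma\ne0$ and $\alpha>1$.

As $t$ ranges over the open right half-plane, the argument of $\gamma t^\alpha$ sweeps more than a half-turn. So $\operatorname{Re}(\gamma t^\alpha)>0$ on some ray in that half-plane. For small $t$ on this ray, $|1-t|<1$ and $|1+s|>1$. This contradicts (16) and proves the claim.

For $s>0$, (15) bounds each coefficient of $\hat p(s,\cdot,\rho)$ by $3^d|\hat p(s,1,\rho)|$. Take the coefficient of $t^{\nu-\kappa}$ and let $s\to0$. By (18),
$$
|e_0\,\pi(\rho)|\le3^d\,|\hat p(0,1,\rho)|\qquad(\rho\in\mathcal R). \tag{20}
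$$

*Step 3: the cut network.* At $t=1$, the matrix defining $p$ is block triangular over the components. Hence $p(s,1,\rho)=\prod_Kp_K(s,\rho_K)$ for polynomials $p_K$. By (20), $\hat p(0,1,\cdot)\not\equiv0$. Taking the lowest power of $s$ in each factor therefore gives $\hat p(0,1,\rho)=\prod_K\psi_K(\rho_K)$ for nonzero polynomials $\psi_K$.

Let one $\rho_K$ tend to zero while the others stay fixed. By (19), $\pi$ vanishes to order exactly $q(|K|-1)$. By (20), $\psi_K$ vanishes at $0$ to at most this order. These orders add up to at most $q(m-c)$.

Now set all $\rho_K$ equal to $\mu$. The polynomial $p(s,1,\mu\mathbf 1)$ contains a monomial $s^\kappa\mu^j$ with $j\le q(m-c)$. Its lowest homogeneous part thus has degree at most $\nu+q(m-c)$. Choose $s_0,\mu_0>0$ at which this part is nonzero. Along $(s,\mu)=\epsilon(s_0,\mu_0)$ with $\epsilon\downarrow0$, there is a constant $c_0>0$ such that
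$$
|p(s,1,\mu\mathbf 1)|\ge c_0\,\epsilon^{\nu+q(m-c)}. \tag{21}
$$

*Step 4: comparison.* The polynomial $p(s,t,\mu\mathbf 1)=\det(R+sI+tGC-\mu BP)$ has no monomial of total degree below $\dim\ker R$. By (17), its coefficient of $t^j$ is $O(\epsilon^{\nu+q(m-1)-j})$ along the same ray. By (21), the coefficient of $t^j$ in the product in (15) then tends to zero for every $j<q(c-1)$.

Pass to a sequence $\epsilon\downarrow0$ along which all $\omega_l$ converge. The limiting product is divisible by $t^{q(c-1)}$, and each of its factors equals $1$ at $t=1$. Hence at least $q(c-1)$ of the limits $\omega_l$ equal $1$. ∎

### E. Proof of Lemma 5

Let $D=d(\mathcal E)$, which is positive by (10), and let $\gamma=4\ln\log_2(4m)$. For nonempty $X\subseteq\mathcal V$, define
$$
\operatorname{vol}X=d\big(\mathcal E\cap(X\times X)\big)+\frac{|X|D}{m},\qquad \phi(X)=\operatorname{vol}X\cdot\ln\frac{m\operatorname{vol}X}{D},
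$$
and $\Delta_X=\max_{i,j\in X}\operatorname{dist}(i,j)$, with distances taken in $\mathcal G$. Then $\phi(\mathcal V)=2D\ln(2m)$, and $\phi$ vanishes on singletons.

*Step 1: one split.* We claim that every $X$ with $|X|\ge2$ can be partitioned into nonempty sets $X',X''$ such that the set $\mathcal S_X$ of links from $X'$ to $X''$ satisfies
$$
\Delta_X\,d(\mathcal S_X)\le\gamma\big(\phi(X)-\phi(X')-\phi(X'')\big). \tag{22}
$$
Write $\Delta=\Delta_X$, and take $i\in X$ from which some player of $X$ has distance $\Delta$. For $0\le t<\Delta$, put $X_t=\{j\in X:\operatorname{dist}(i,j)\le t\}$. Let $v$, $v_t$ and $\bar v_t$ be the volumes of $X$, $X_t$ and $X\setminus X_t$. Let $d_t$ be the total weight of the links from $X_t$ to $X\setminus X_t$. These links go from distance $t$ to distance $t+1$. Whenever the indices are in range,
$$
v_{t+1}\ge v_t+d_t,\qquad\bar v_{t-1}\ge\bar v_t+d_t,\qquad v\ge v_t+\bar v_t+d_t.
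$$
The last inequality and $v_t\ge D/m$ give
$$
\phi(X)-\phi(X_t)-\phi(X\setminus X_t)\ge(v_t+d_t)\ln(v/v_t).
$$
The same bound holds with $\bar v_t$ in place of $v_t$.

Let $t^*=\lceil\Delta/2\rceil-1$. Suppose first that $v_{t^*}\le v/2$. Put $L_t=\ln(v/v_t)$, so that $\ln2\le L_t\le\ln(2m)$ for $t\le t^*$. It suffices to find $t\le t^*$ with $\Delta d_t\le\gamma(v_t+d_t)L_t$. If $\Delta\le2$, then $t=0$ works, because $\gamma\ln2>2$. If $\Delta\ge3$, then $t^*\ge\Delta/4$. Failure for every $t<t^*$ would give
$$
L_t-L_{t+1}\ge\ln\frac{v_t+d_t}{v_t}\ge\frac{d_t}{v_t+d_t}>\frac\gamma\Delta L_t.
$$
Then $L_{t^*}<e^{-\gamma/4}\ln(2m)<\ln2$, a contradiction.

If instead $v_{t^*}>v/2$, then $\bar v_t\le v/2$ for all $t\ge t^*$, and there are at least $t^*+1$ such indices. Apply the same argument to $\bar v_{\Delta-1},\bar v_{\Delta-2},\dots$. This proves (22).

*Step 2: recursion.* Split $\mathcal V$ recursively down to singletons. The sums below range over the sets that are split. Adding (22) gives
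$$
\sum_X\Delta_X\,d(\mathcal S_X)\le2\gamma D\ln(2m).
$$
For an integer $h\ge1$, let $n_h$ be the number of split sets with $\Delta_X\ge h$. Since $\Delta_X$ is monotone under inclusion, performing only these splits partitions $\mathcal V$ into $n_h+1$ parts.

Consider a closed walk that meets two of these parts, and let $X$ be the smallest split set containing it. Then $\Delta_X\ge h$, and the walk meets both $X'$ and $X''$. It therefore uses a link of $\mathcal S_X$. Deleting all $\mathcal S_X$ with $\Delta_X\ge h$ thus leaves at least $n_h+1$ strongly connected components. By (10), $qn_h\le\sum_{X:\Delta_X\ge h}d(\mathcal S_X)$. Summing over $h$ yields
$$
q\sum_X\Delta_X\le2\gamma D\ln(2m). \tag{23}
$$

*Step 3: the spanning tree.* For an integer $h\ge0$, let $k_h$ be the number of connected components of the graph on $\mathcal V$ formed by the links with $\ell(e)\le h$, ignoring directions. By Kruskal's algorithm, a minimum spanning tree has exactly $k_h-1$ links of weight above $h$. Thus $W=\sum_{h\ge0}(k_h-1)$.

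If $2\Delta_X\le h$, any two players of $X$ lie on a closed walk of length at most $h$. Every link of this walk has $\ell(e)\le h$, so $X$ lies in one component. Hence $k_h-1$ is at most the number of split sets with $2\Delta_X>h$. Summing over $h$ gives $W\le2\sum_X\Delta_X$. With (23), we obtain $qW\le4\gamma D\ln(2m)=\Lambda_mD$. ∎

## References

[1] H. Li, L. Ran, L. Zheng, Z. Li, J. Hu, J. Li, and T. Huang, "Distributed generalized Nash equilibria seeking algorithms involving synchronous and asynchronous schemes," arXiv:2402.03669, 2024.

[2] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[3] P. Yi and L. Pavel, "Asynchronous distributed algorithms for seeking generalized Nash equilibria under full and partial-decision information," *IEEE Trans. Cybern.*, vol. 50, 2020.

[4] C. Cenedese, G. Belgioioso, S. Grammatico, and M. Cao, "An asynchronous distributed and scalable generalized Nash equilibrium seeking algorithm for strongly monotone games," arXiv:2005.03507, 2020.

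[5] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016 (see Theorem 3 of arXiv:1506.02396).

[6] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[8] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[9] T. W. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

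[10] Z. Deng and X. Nian, "Distributed generalized Nash equilibrium seeking algorithm design for aggregative games over weight-balanced digraphs," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

[11] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

[12] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, 2020.

[13] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, 2023.

[14] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[15] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

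[16] "Coefficient-specific communication trees for consensus ADMM in decentralized imaging," arXiv:2612.24824, 2026.

[17] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[18] J. Chen and H. A. Latchman, "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[19] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, 1995.

[20] G. Even, J. Naor, S. Rao, and B. Schieber, "Divide-and-conquer approximation algorithms via spreading metrics," *J. ACM*, vol. 47, 2000.

[21] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[22] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367, 2026.
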